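# Constant-Time Traversal of Snapshots of Concurrent Linked Structures with Bounded In-Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The versioned CAS objects of Wei et al. support snapshots and updates in constant time, but reading from a snapshot gets slower as updates accumulate. We remove this cost for queries that follow pointers from a root through a linked structure of bounded in-degree. Nodes have a constant number of fields. Each CAS names the constant number of nodes that it adds to the structure or permanently drops from it.

For in-degree $p$, reading a field of any snapshot takes $O(1+\log p)$ steps. A read, a CAS or taking a snapshot takes $O(p)$ steps. The bounds are deterministic and worst case, and do not depend on the number of processes, snapshots or updates. The algorithm uses single-word read, write and CAS with unbounded counters, and does not reclaim memory. The queue, list and search trees studied by Wei et al. have $p\le 3$, so atomic queries on them run in their sequential time. We also show that $\log p$ is optimal for pointer-based implementations that use $O(N^{7/6})$ space for $N$ operations.

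## 1 Introduction

Snapshots let a programmer run an ordinary sequential query on a data structure that other processes are changing. Wei, Ben-David, Blelloch, Fatourou, Ruppert and Sun [22] showed how to add them to any structure built from compare&swap (CAS) objects. Each object keeps a list of timestamped versions, and a *camera* object supplies the timestamps. Updates and snapshots take constant time.

The remaining cost falls on queries, which must pass every version newer than their snapshot. Even reading the front of a queue costs one step for each dequeue since the snapshot. Faster searches reduce this cost, but a query still pays for a separate search at every object.

A query on a linked structure, however, reaches each node from a parent whose correct version it has just found. We ask whether this is enough to avoid searching altogether. *Can an old snapshot be traversed with constant overhead per pointer, while updates remain constant-time and wait-free?*

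We show that it can when the in-degree is constant. For in-degree $p$, in the sense of Definition 2, our algorithm has the following properties.

1. Reading a field of a snapshot, at a node reached from the root of that snapshot, takes $O(1+\log p)$ steps.
2. Taking a snapshot, reading a current value and performing a CAS take $O(p)$ steps.
3. These bounds hold for every operation under every schedule, with any number of processes and crashes.
4. Any number of snapshots can be kept, shared and traversed at once.

***Approach.*** Each node keeps a sequence of checkpoints, called *frames*. A frame points to recent versions of the node's fields and to recent frames of its children. These pointers are useful only if a child cannot get far ahead of its parents. Refreshing a parent may require refreshing its own parents first, and a process can stall anywhere in that cascade. We replace the cascade by *debts*: each frame names at most one frame that must be replaced before it is. Debts are chosen so that the debt of a debt has already been paid. An update therefore replaces at most two frames and never waits.

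***Contributions.*** We give:

- A wait-free snapshot algorithm for linked structures of constant in-degree in which every operation, including each step of a traversal, takes constant time.
- Atomic queries on four standard lock-free structures whose running times have no term for concurrent updates.
- A matching lower bound on traversal time, as a function of $p$, for pointer-based implementations with $O(N^{7/6})$ space.

The results concern step complexity. We have not run experiments, and we leave memory reclamation open.

## 2 Related Work

Several general constructions have followed [22]. Bashari and Woelfel [2] gave a single-writer object whose snapshot reads take $O(\log n)$ steps for $n$ processes. Bashari, Chan and Woelfel [1] obtained this bound for general read-modify-write objects, with constant-time updates and snapshots. MemSnap [16] has constant-time operations but allows only one scanner. Its extension to an archive of snapshots [17] reads in time linear in the number of later snapshots. Ben-David et al. [3] remove unneeded versions, but a read still passes the newer versions that remain. All of these allow arbitrary access to objects, whereas our queries must follow pointers. Like [22], we let reads help updates. Sulimany, Cory and Petrank [21] show that reads must write to memory in a broad class of snapshot algorithms.

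Queries run in sequential time on purely functional structures [4] and on the augmented trees of Fatourou and Ruppert [14] and Wrench et al. [23]. There, an update rebuilds a path to the root. We add constant work per CAS and allow cycles.

The closest ideas are sequential. The node-copying method of Driscoll, Sarnak, Sleator and Tarjan [12], a relative of fractional cascading [9], makes structures of bounded in-degree partially persistent with constant amortized overhead. Dietz and Raman [11] modeled the worst-case problem as a pebble game, and Brodal [6] obtained constant worst-case overhead on a pointer machine. Our debts are related to his way of scheduling copies. Ben-David et al. [4, Section 5.3] consider the method of [12] for concurrent multiversioning and set it aside, in part because no concurrent version was known. To our knowledge, ours is the first non-blocking counterpart of these results.

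We take timestamp helping and its linearization argument from [22]. We also use the helper logs of [5], the first-free-slot argument for long-lived renaming [19], and Myers's jump pointers [20]. The lower bound applies Chazelle's counting method [8]. Chazelle and Liu [10] proved related bounds for fractional cascading.

## 3 Versioned Linked Structures

Processes are asynchronous and may crash. They use single-word read, write and CAS, and can allocate a constant-size record in constant time. Counters do not overflow.

Fix constants $d,s\ge1$. A *node* has immutable data and $d$ mutable *fields*. A field holds either a non-pointer or a pointer to a node, its *target*, possibly with tag bits. Initially there is one node, the *root*, whose fields hold non-pointers. A program can create nodes with any initial values. It may also use other shared memory, which snapshots do not record.

**Definition 1 (Operations).**

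- `vRead(u,i)` returns the value of field $i$ of node $u$.
- `vCAS(u,i,old,new,add,drop)` performs a CAS on that field. It is *modifying* if it changes the value. The last two arguments are sets of nodes.
- `takeSnapshot()` records the current state and returns a *view* of the root in that snapshot.
- `readSnapshot(w,i)`, where $w$ is a view of $u$, returns the value of field $i$ of $u$ in the snapshot of $w$. If the value has a target, it also returns a view of the target in the same snapshot.

Views are opaque, and may be reused and shared.

Every node is *fresh*, *live* or *dead*. The root starts live, and other nodes start fresh. A modifying `vCAS` makes the nodes in `add` live and those in `drop` dead. This lets us disregard pointers from nodes that have been removed or not yet inserted.

**Definition 2 (In-degree).** A program has *in-degree $p$* if the following hold in every execution in which the operations above are atomic.

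- **(A1)** No `vCAS` is invoked on a fresh node. A modifying `vCAS` acts on a live node $u$, adds at most $s$ nodes, all fresh, and drops at most $s$ nodes, all live and different from $u$.
- **(A2)** Every node reachable from the root is live.
- **(A3)** Every node is the target of at most $p$ fields of live nodes.

### 3.1 A Linearizable Implementation

Let $P=2p$. In Algorithm 1, `tgt(e)` is the target of `e.val`, or `NULL` if there is none. Conditions are evaluated from left to right. Log entries start as `UNSET`, and other unspecified pointers start as `NULL`.

A new node gets one *initial version* per field, with timestamp 0 and empty `add` and `drop`, and keeps pointers to these versions. It also gets an initial frame with `num = ts = 0`, whose `ver` entries are the initial versions.

```
Node    { Version *VHead[d], *slot[P], *killer; Frame *frame; }
Version { Value val; Node *src; Set add, drop; int ts;
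          Version *prev, *next, *log[P]; Frame *bridge; }
Frame   { Node *owner; int num, ts; Version *ver[d];
          Frame *bridge[d], *debt, *prev, *next, *jump; Group *group; }

now()      = root.frame.num
stamped(e) = e != NULL && e.ts != TBD
closed(e)  = e.bridge != NULL && (stamped(e.next) || stamped(e.src.killer))
spent(F)   = F == NULL || F.owner.frame != F

 1 takeSnapshot(): F = advance(root); return (F, F.num)

 2 vRead(u,i): e = u.VHead[i]; settle(e); return e.val

   vCAS(u,i,old,new,add,drop):
 3   e = u.VHead[i]; settle(e)
 4   if (e.val != old) return false
 5   if (old == new) return true
 6   advance(u)
 7   n = Version(val=new, src=u, add, drop, ts=TBD, prev=e)
 8   ok = CAS(&u.VHead[i], e, n)
 9   settle(u.VHead[i]); return ok

   readSnapshot((G,t), i):
10   e = G.ver[i]
11   while (e.next != NULL):
12     initTS(e.next); if (e.next.ts > t) break; else e = e.next
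13   if (tgt(e) == NULL) return (e.val, NULL)
14   B = (G.num > 0 && e == G.ver[i]) ? G.bridge[i] : e.bridge
15   return (e.val, (seek(B,t), t))

16 initTS(e): if (e.ts == TBD) { t = now(); CAS(&e.ts, TBD, t) }

   settle(e):
17   if (stamped(e)) return
18   attach(e); for each initial version f of a node in e.add: attach(f)
19   for each w in e.drop: w.killer = e
20   e.prev.next = e; initTS(e)

   attach(e):
21   v = tgt(e); if (v == NULL) return
22   for k = 0 .. P-1:
23     o = v.slot[k]
24     CAS(&e.log[k], UNSET, (o == NULL || closed(o)) ? o : BUSY)
25     if (e.log[k] != BUSY) CAS(&v.slot[k], e.log[k], e)
26     if (v.slot[k] == e || e.bridge != NULL) break
27   CAS(&e.bridge, NULL, v.frame)

28 advance(u): F = u.frame; tick(F.debt); tick(F); return F

   tick(F):
29   if (F == NULL) return
30   u = F.owner; G = Frame(owner=u, num=F.num+1, prev=F)
31   for i = 0 .. d-1:
32     e = u.VHead[i]; settle(e); attach(e); G.ver[i] = e
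33     if (tgt(e) != NULL) G.bridge[i] = tgt(e).frame
34   o = u.slot[G.num mod P]
35   if (o != NULL) { H = o.src.frame; G.debt = spent(H.debt) ? H : H.debt }
36   G.ts = now()
37   CAS(&F.next, NULL, G); G = F.next
38   if (G.num mod P == P-1) G.group.last = G
39   CAS(&u.frame, F, G)
```

**Algorithm 1.** A versioned linked structure. The routine `seek` is described below.

***The Camera.*** The clock is the number of the root's current frame. A snapshot replaces that frame, and so obtains a timestamp and a starting point for traversals together.

***Finding Parents.*** Before a version receives its timestamp, `attach` places it in a slot of its target. It then records a frame of the target as the version's *bridge*. The initial versions of newly added nodes are attached at the same time. Any process can help, and the log makes all helpers choose the same slot.

***Frames and Debts.*** A call `tick(F)` replaces frame $F$. Successive frames of a node inspect its slots in rotation. If the parent found there has an unpaid debt, the new frame adopts that debt. Otherwise, its debt is the parent's own frame (Line 35).

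***Implementing `seek(B,t)`.*** This routine reads $C$ = `B.owner.frame` and returns the last frame from $B$ to $C$ whose timestamp is at most $t$. It is called only with $B.ts\le t$, and timestamps never decrease along a node's frames. For constant $p$, following `next` pointers suffices.

For general $p$, frames of a node with equal $\lfloor num/P\rfloor$ form a *group* and share a record with one pointer, `last`. Myers [20] showed that a growing list can carry one extra immutable pointer per cell, computed in constant time when the cell is created, so that sorted keys can be searched backward from any cell in time logarithmic in the list's length. Line 30 sets `group` and computes this `jump` pointer within the group.

The routine visits groups in order, starting with that of $B$. Let $X=C$ in the group of $C$, and let $X$ be the group's `last` frame otherwise. Line 38 sets `last` before any frame of a later group is installed.

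- If $X.ts>t$, search backward from $X$ within the group.
- Otherwise, if $X=C$ or $X.next.ts>t$, return $X$.
- Otherwise, continue with the group of $X.next$.

If the answer is $O(P)$ frames after $B$, this takes $O(\log P)$ steps.

***Correctness.*** Appendix A proves the following theorem.

**Theorem 3.** *For every program of in-degree $p\ge1$, with $d$ and $s$ constant, Algorithm 1 is wait-free and linearizable. Each `readSnapshot` takes $O(1+\log p)$ steps. Each `vRead`, `vCAS`, `takeSnapshot` and node creation takes $O(p)$ steps and allocates $O(p)$ words.*

## 4 Supporting Queries in Sequential Time

Wei et al. [22, Section 4] show that the queries in Table 1 are linearizable when run on a snapshot. It remains to check Definition 2. In each case, a constant number of initial `vCAS` operations links in the sentinels, and nodes are not reused.

***FIFO Queue.*** In the Michael–Scott queue [18], the root holds `Head` and `Tail`. The CAS that appends a node adds it, and nothing is ever dropped. Only a node's predecessor, `Head` and `Tail` can point to it, so $p=3$.

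***Sorted Linked List.*** In Harris's list [15], let each insertion attempt create a new node, which its CAS adds. Every modifying CAS acts on an unmarked node, which is still in the list. A CAS that unlinks a chain of marked nodes drops the last node of the chain. The other nodes of the chain stay live, but each points forever to its successor in that chain. Hence $p=1$.

***Binary Search Trees.*** In the trees of Ellen et al. [13] and Brown et al. [7], we version only the child pointers. A successful child CAS acts on a node in the tree. It permanently removes a constant number of nodes and links in at most a constant number of new ones. These sets are `drop` and `add`, and can be stored in the operation's descriptor for helpers. The live nodes are exactly those in the tree, so $p=1$.

**Corollary 4.** *These four structures support linearizable wait-free queries within the bounds in the last column of Table 1. Their original operations remain lock-free and slow down by at most a constant factor.*

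| Structure | Query | With [22] | With Algorithm 1 |
|---|---|---|---|
| Queue | $i$-th element | $O(i+c)$ | $O(i)$ |
| List | $i$-th element | $O(i+\mu+c)$ | $O(i+\mu)$ |
| List | range | $O(m+\mu+c)$ | $O(m+\mu)$ |
| Both trees | successor | $O(h+c)$ | $O(h)$ |
| Both trees | range with $K$ results | $O(h+K+c)$ | $O(h+K)$ |
| Both trees | search for $k$ keys | $O(kh+c)$ | $O(kh)$ |

**Table 1.** Here $c$ counts updates since the snapshot. The number of keys $m$, the number of marked list nodes $\mu$, and the height $h$ are measured in the snapshot.

## 5 A Lower Bound

Call an implementation *pointer-based* if it obeys these rules. Memory consists of records, each holding at most $\Delta$ pointers, for a constant $\Delta\ge2$, and arbitrary other data. Each node has its own record, to which pointers to that node refer. A step obtains at most one pointer, by allocation or by reading a record already reached. A query starts from one record, returned by `takeSnapshot`, which may point to global variables.

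Algorithm 1 becomes pointer-based, with the same bounds, if `slot` and `log` are stored as linked lists.

**Theorem 5.** *Let $d=2$ and $s=1$. Consider a deterministic pointer-based implementation that allocates $O(N^{7/6})$ records in $N$ operations.*

1. *If it is correct for all single-process programs of in-degree $p\ge2$, then for arbitrarily large $\ell$, some query making $\ell$ calls to `readSnapshot` takes $\Omega(\ell\log p)$ steps. The constant depends only on $\Delta$.*
2. *If it is correct without a bound on in-degree, then for infinitely many $N$, some query making $\ell=\Theta(N^{1/3})$ calls after $N$ operations takes $\Omega(\ell\log N)$ steps.*

*Proof.* Take a large prime $q\ge p$, with $p=q$ for part 2. Create a *hub* node for each point of $\mathbb F_q^2$. For each of the $q^2$ non-vertical lines, create a list with one cell for each of its $q$ points. A balanced binary tree leads from the root to the lists.

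Each point has $q$ cells. Connect them to its hub by a tree directed toward the hub, with fan-in at most $p$, depth $\lceil\log_p q\rceil$ and $O(q)$ nodes. Build the structure outward from the root, adding each node with its first incoming pointer. The in-degree is at most $p$.

Now run $q$ rounds. In each, point every hub to a new *item* node and then take a snapshot. In total there are $N=\Theta(q^3)$ operations, which leave $R=O(q^{7/2})$ records. Call these records *old*.

For each line and round, consider the query that walks the line's list in that round's snapshot and retrieves the $q$ items of its hubs. There are $q^3$ such queries, each making $\ell=\Theta(q\log q/\log p)$ calls. Two distinct items belong to at most one common query.

Run each query separately from the final configuration, and let $M$ be the largest number of old records that any of them reaches. A query can write pointers only to records it has already reached. So each old record other than its starting record is first reached through a pointer that existed before the query. These pointers form a tree with at most $M$ records.

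List the query's items in depth-first order of this tree. The tree distances between consecutive items sum to at most $2M$. Thus at least $(q-1)/2$ consecutive pairs are at distance at most $D=4M/(q-1)$. Both items of such a pair can be reached from their common ancestor by following at most $D$ pointers.

Any old record reaches at most $\Delta^{D+1}$ records in this way, and different queries contribute different pairs. Therefore

$$q^3(q-1)/2\;\le\;R\,\Delta^{2D+2}.$$

For large $q$ this gives $D\ge\frac15\log_\Delta q$, and so $M=\Omega(q\log q)$. Both parts follow. ∎

Part 2 shows that, without an in-degree bound, a logarithmic search in each version list is optimal in this model.

The proof also explains why Definition 2 does not let dead nodes return. Let the cells point directly to the hubs, and keep the hubs in a binary tree under one field of the root. In each round, point the other field at each list in turn and take a snapshot. No node ever has more than two *reachable* parents, yet the same count gives $\Omega(\log N)$ steps per call.

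## A Detailed Proof of Theorem 3

A version or frame is *installed* when it is stored in a node's `VHead` or `frame`. A version is *pending* if it is installed but not stamped. The *effective point* of a stamped non-initial version is the clock read that supplied its timestamp.

A node's frames are installed in order of `num`, so the clock increases by one at a time. Let $T_t$ be the step that changes it from $t$ to $t+1$.

The program may act on the results of its queries, so we use induction on the length of the execution. Fix a finite execution in which every completed `readSnapshot` satisfies Lemma 13. We prove Lemmas 7–12 for this execution and its prefixes, and then prove Lemma 13 for the calls in progress.

### A.1 Linearization Points

**Observation 6.**

1. *A version is stamped before its successor is installed.*
2. *The effective point of $e$ comes after its installation, and after some `settle(e)` has completed Lines 18–19 and written `e.prev.next`.*

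Part 1 follows from Line 3. For part 2, `settle` is called only on installed versions. Also, `initTS(e)` is called either on Line 20 or after reading the pointer written there. Consequently, the effective points of a field's versions occur in list order, and their timestamps never decrease.

**Lemma 7.** *The execution has a linearization whose modifying `vCAS` operations are those with stamped versions. Such an operation precedes a snapshot numbered $t$ exactly when its timestamp is at most $t$.*

*Proof.* We use the linearization points of [22].

- A `vCAS` that installs a version is linearized at the version's effective point, if it has one. The version is stamped by the end of Line 9, either by that call or because it already has a successor.
- A completed `vRead`, or a `vCAS` that returns on Line 4 or 5, is linearized at the first moment from its read of $e$ onward at which $e$ is stamped. Then $e$ has taken effect and is still in `VHead`, so `e.val` is the current value.
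- A completed `vCAS` whose Line 8 failed is linearized just after the effective point of the successor of $e$. That version was installed after the read on Line 3 and stamped by the end of Line 9. Its value differs from `e.val = old`, so failure is correct.
- A `takeSnapshot` that returns $t$ is linearized at $T_t$. This step follows its read of the root's frame and occurs by the end of its `tick(F)`.
- A completed `readSnapshot` or node creation is linearized at its last step.

Other incomplete operations are omitted. An effective point precedes $T_t$ exactly when the timestamp read there is at most $t$. Completed `readSnapshot` calls are therefore correct by the induction hypothesis. ∎

Consider any configuration, and let $S$ be the final state of the atomic execution that Lemma 7 gives for the prefix ending there. Pending versions belong to distinct fields and distinct processes. In $S$, each of these processes is about to perform its `vCAS`, and the field holds its `old` value.

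We may therefore append these operations to the atomic execution *in any order*, and all are modifying. The resulting state $S^+$ does not depend on the order. Definition 2 applies to all these atomic executions.

**Lemma 8.**

1. *A node is in the `add` set of at most one installed version, its* maker*, and in the `drop` set of at most one, its* killer*.*
2. *When a `vCAS` is invoked on a node other than the root, the node's maker is stamped.*
3. *If $e$ is pending, then `e.src` and all nodes of `e.add` are live in $S^+$.*

*Proof.* Each part follows from (A1). For part 1, use an execution ending in $S^+$. For part 2, use the state $S$ just before the invocation, in which the node cannot be fresh. For part 3, append the operation of $e$ last. ∎

### A.2 Registering Parents

By Lemma 8(1), a `killer` field receives only one value. Hence each condition tested by `closed(e)` stays true once it is true. If the test returns true, $e$ is closed afterward. If it returns false, $e$ was not closed when the test began.

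A version with a target is *open* from the first call of `attach` on it until it is closed.

**Lemma 9.** *At any time, at most $P$ open versions have the same target.*

*Proof.* The *sponsor* of a non-initial version is the version itself. The sponsor of an initial version is the maker of its node.

We first show, by induction on time, that a version is opened only after its sponsor is installed. This is clear on Line 18, and for non-initial versions on Line 32. Suppose Line 32 opens an initial version of $u$. It has a target, so $u$ is not the root. Either a `vCAS` has been invoked on $u$, or the frame being ticked is a debt.

In the first case, Lemma 8(2) applies. In the second, Line 35 shows that some version of $u$ has already been in a slot. The sponsor of that version is installed, by induction. It is either the maker of $u$, or a version installed by a `vCAS` on $u$, in which case Lemma 8(2) applies again.

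Now let $e$ be open with target $v$.

Suppose its sponsor is stamped. By Observation 6, `e.bridge` is set. Since $e$ is not closed, neither a successor of $e$ nor a killer of `e.src` is stamped. Also, `e.src` is not fresh in $S$. So $e$ gives the value in $S$ of a field of a live node. By (A3), there are at most $p$ such versions.

Suppose instead that its sponsor is pending. Then `e.src` is live in $S^+$, by Lemma 8(3). Moreover, $e$ gives the value of its field in $S^+$. This is clear if $e$ is itself pending. If $e$ is initial, no `vCAS` has been invoked on its node, by Lemma 8(2). By (A3), there are again at most $p$ such versions. ∎

**Lemma 10.** *When a call `attach(e)` leaves its loop, $e$ has entered a slot of its target. It stays there at least until it is closed.*

*Proof.* Line 25 overwrites only `NULL` or a closed version, which gives the second claim.

All attempts to put $e$ in slot $k$ use the same expected value, read from the slot before any of the attempts. It follows that a slot never returns to an earlier value. Indeed, `NULL` is never written, and a second successful write of $e$ would require its expected value to have recurred first. Thus only the first attempt for $e$ at slot $k$ can succeed.

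Say that slot $k$ *accepts* $e$ when that attempt succeeds. It *rejects* $e$ in two cases:

- If `e.log[k]` is `BUSY`, it rejects $e$ at the read on Line 23 that produced this entry.
- If the first attempt fails, it rejects $e$ just after the step that overwrote the logged value in the slot.

One of these outcomes occurs before any call finishes iteration $k$.

If slot $k$ accepts $e$, no call gets past iteration $k$. On Line 26, either $e$ is still in the slot, or it is closed and its bridge is set. So slot $k$ accepts or rejects $e$ only after all earlier slots have rejected it.

All these events happen while $e$ is open. The call that sets `e.bridge` has either seen $e$ accepted or finished all $P$ iterations, and $e$ cannot close before its bridge is set.

Hence, whenever slot $k$ rejects a version, it holds an open version that it has accepted. In the first case, the occupant was afterward found not to be closed. In the second, it has just been accepted.

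Let $W_k$ be the set of open versions with this target that slots $0,\dots,k-1$ have already rejected. We claim that $|W_k|\le P-k$ at all times. Lemma 9 gives the case $k=0$. The set $W_{k+1}\subseteq W_k$ grows only at a rejection by slot $k$. At that moment the slot's occupant lies in $W_k\setminus W_{k+1}$, so $|W_{k+1}|\le P-k-1$.

Thus $W_P$ is always empty, and no version is rejected by every slot. The first call to leave the loop must therefore have seen $e$ in a slot. ∎

### A.3 Keeping Parents Up to Date

An installed frame is *spent* once it has been replaced. We also regard `NULL` as spent.

**Lemma 11.** *Whenever `tick(F)` is called with $F\ne$ `NULL`, $F$ has been installed and `F.debt` is spent. When the call returns, $F$ is spent.*

*Proof.* We claim that whenever Line 35 chooses a debt $D$, the frame $D$ has been installed and `D.debt` is spent. If $D=H$, it was read from a node's `frame`, and the test found its debt spent. If $D$ is `H.debt`, it was chosen as a debt earlier, and the claim holds by induction.

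Line 39 ensures that an installed argument of `tick` is spent on return. The claim therefore covers the first call on Line 28, and the return of that call covers the second. ∎

An installed non-initial frame $G$ is thus filled in after `G.prev` is installed and the debt of `G.prev` is spent. In particular, timestamps never decrease along a node's frames. The next lemma bounds how far a child can get ahead of a parent.

**Lemma 12.** *Suppose that, throughout an interval $J$, slot $k$ of $v$ holds $e$ and the frame of `e.src` is $H$. Then at most $2P+1$ frames of $v$ are installed during $J$.*

*Proof.* Suppose consecutive frames $G_0,\dots,G_{2P+1}$ are installed during $J$. All but $G_0$ are also filled in during $J$. Choose $j\in\{1,\dots,P\}$ with $G_j.num\equiv k\pmod P$. The calls that fill in $G_j$ and $G_{j+P}$ both read $e$ on Line 34 and $H$ on Line 35.

The first call either finds `H.debt` spent or makes it the debt of $G_j$. In both cases, `H.debt` is spent before any call of `tick` on $G_j$, by Lemma 11. The second call therefore finds it spent and makes $H$ the debt of $G_{j+P}$.

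By Lemma 11 again, $H$ is spent before $G_{j+P+1}$ is installed. This contradicts the assumption that $H$ is current throughout $J$. ∎

### A.4 Reading a Snapshot

A view $(G,t)$ of $u$ is *good* if:

- a `takeSnapshot` has returned $t$, and $u$ is reachable in that snapshot;
- $G$ is an installed frame of $u$ with $G.ts\le t$; and
- no later frame of $u$ was installed before $T_t$.

The view returned by `takeSnapshot` is good, because $T_t$ is the step that replaces its frame.

**Lemma 13.** *Given a good view $(G,t)$ of $u$, `readSnapshot` takes $O(\log P)$ steps. It returns the value of the field's last version with timestamp at most $t$, and no later version ever receives such a timestamp. Any view that it returns is good.*

*Proof.* Let $I$ be the open interval that starts at the installation of `G.prev`, or at the creation of $u$ if $G$ is initial, and ends at $T_t$. The only frame of $u$ that can be installed during $I$ is $G$. If $G$ is not initial, all reads that filled it in occur during $I$, because the clock is read last and $G.ts\le t$.

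*Finding the version.* Let $e_0$ = `G.ver[i]`. It is either initial or was stamped before Line 36 set $G.ts$, so $e_0.ts\le t$. The loop moves only to versions with timestamps at most $t$. Let $e$ be the version where it stops.

Either the successor of $e$ has a larger timestamp, or `e.next` was `NULL` after $T_t$. In the latter case, Observation 6 puts the effective point of any successor after $T_t$. So $e$ is the required version.

Each version to which the loop moves was installed during $I$. Between any two installations on the same field, the later `vCAS` runs `advance(u)`, so a frame of $u$ is installed. The loop therefore moves at most twice.

*Dating the bridge.* Suppose $e$ has target $v$. Since $u$ is reachable in the snapshot, it is live there by (A2). We claim that the frame $B$ on Line 14 was read from `v.frame` at a time $\tau\in I$, after $e$ entered a slot of $v$. There are three cases, each using Lemma 10.

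1. If $e=e_0$ and $G$ is not initial, $B$ was read on Line 33 while $G$ was filled in, after `attach(e)` returned.
2. If $e\ne e_0$, then $B$ was read on Line 27 after $e$ was installed, which happened during $I$. By Observation 6, it was stored before the effective point of $e$, hence before $T_t$.
3. If $e=e_0$ and $G$ is initial, then $e$ is initial and $u$ is not the root. Since $u$ is live in the snapshot, its maker took effect before $T_t$. By Observation 6, Line 27 had stored $B$ by then, and it read $B$ after $u$ was created.

*Finding the frame.* The version $e$ is not closed before $T_t$. Otherwise, its successor or the killer of $u$ would have a timestamp of at most $t$. This would contradict the choice of $e$ or the liveness of $u$ in the snapshot. So $e$ occupies its slot from $\tau$ until $T_t$.

During this time the frame of $u$ changes at most once. By Lemma 12, at most $4P+2$ frames of $v$ are installed between $\tau$ and $T_t$.

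Since $B$ was installed before $T_t$, we have $B.ts\le t$. Let $G'$ be the result of `seek(B,t)`. Because $G'.ts\le t$, every frame of $v$ before $G'$ was installed before $T_t$. Hence

$$G'.num-B.num\le 4P+3,$$

and `seek` takes $O(\log P)$ steps.

Finally, either $G'$ was current when `seek` began, which was after $T_t$, or its successor has a timestamp greater than $t$. In both cases, no later frame was installed before $T_t$. The node $v$ is reachable in the snapshot through $u$, so $(G',t)$ is good. ∎

*Proof of Theorem 3.* Lemma 13 completes the induction and shows that every view is good. It also bounds `readSnapshot`, and Lemma 7 gives linearizability.

The remaining routines have no recursion and no retry loops. A call of `attach` takes $O(p)$ steps, `settle` takes $O(sdp)$, and `tick` takes $O(sd^2p)$. Each operation directly makes at most two calls to `settle` and one to `advance`. A node or version occupies $O(p)$ words, and a frame occupies $O(1)$. The bounds follow because $d$ and $s$ are constants. ∎
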